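# Domain-Shift-Free MMD for Single-cell Anomaly Scoring: Linear Kernels and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomalous cells can be scored through the maximum mean discrepancy (MMD) between the reconstruction deviations of inliers and anomalies. The main theorem of Xu et al. [2024] states that, for the linear kernel and one target domain, the empirical squared MMD concentrates exponentially around its value without domain shift and noise. A linear kernel, however, sees only differences of means. We determine all kernels for which such a guarantee is possible: they are the kernels that are affine in each gene separately. For these we construct an estimator with tail $\alpha\exp(-\beta N\varepsilon^2)$, where $N$ counts the anomalies pooled over all domains. The shifts are arbitrary, each domain needs only $O(\log N)$ cells, and the noise may be unknown, signal-dependent and heavy-tailed. For every other continuous kernel, consistent estimation is impossible, even under Gaussian noise. For nonlinear polynomial kernels and the exponential kernel on $d$ genes, we show that the minimax error has exact order $N^{-1/2}+d^{-1}$.

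## 1 Introduction

Detecting anomalous cells in single-cell data requires separating biological variation from technical variation between samples, known as **domain shift** (DS). ACSleuth [Xu et al., 2024] trains a generative model on normal cells and scores target cells by their reconstruction deviations. Its loss $\mathcal L_p$ is minus the squared MMD between the deviations $\delta^x_m$ of $m$ inliers and the deviations $\delta^\xi_n$ of $n$ anomalies. Theorem 3.3 of that paper states that, for the linear kernel and $C=m/n\ge1$,

$$
\mathbb P\Big(\big|MMD^2(\delta^x_m,\delta^\xi_n)-MMD^2(P,Q)\big|\ge\varepsilon\Big)\le\alpha\exp\Big(-\frac{\beta C}{1+C}\,n\varepsilon^2\Big).\tag{1}
$$

Here $P$ and $Q$ are the laws of the deviations without DS and noise.

This guarantee has three limitations.

**i) Only means are compared.** The linear MMD vanishes on anomalies that change how genes are co-expressed but keep their averages.

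**ii) The constant depends on the nuisance.** The proof takes $\beta=(128K_+^2)^{-1}$, where $K_+$ bounds inner products of the shift-plus-noise vectors. This quantity grows with the shift, and it has no deterministic bound under Gaussian noise.

**iii) One domain is used at a time.** Evidence from many small samples is not pooled.

Removing the first limitation is the main difficulty. Under a nonlinear kernel neither the shift nor the noise cancels, and neither is known. We proceed in three phases. **Phase I** selects features whose means are unaffected by noise. **Phase II** centres each domain at a complex-weighted average of inliers, which leaves an exponentially small bias. **Phase III** pools the domains. Our contributions are:

- We obtain a bound of the form (1) for every multi-affine kernel, over many domains, under finite-variance noise and with constants free of DS (**Theorem 3.1**).
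- We prove that no other continuous kernel admits such a bound, whatever the estimator (**Theorem 3.2**).
- For an arbitrary kernel, we identify the irreducible error within a factor of two (**Theorem 3.3**).
- For dot-product kernels, including a characteristic one, we find the minimax rate. A dimension-free bound of the form (1) holds exactly when $d\gtrsim\sqrt N$ (**Theorem 3.4**).

## 2 Related Works

### 2.1 MMD Estimation

Gretton et al. [2012] proved the basic deviation bounds, and Tolstikhin et al. [2016] gave minimax lower bounds. Blanchard and Fermanian [2021] obtained covariance-dependent bounds. Medians of block estimates handle heavy tails [Joly and Lugosi, 2016; Lerasle et al., 2019]. These results estimate the MMD between the *observed* laws. For a nonlinear kernel, this generally differs from $MMD(P,Q)$.

### 2.2 Kernel Methods under Noise and Shift

Vashistha et al. [2026] compare distributions after convolution with a known noise law. Farahi and Vashistha [2026] treat unknown noise using an audit sample in which the errors are observed. Law et al. [2017] replace the MMD by a phase discrepancy, which is invariant to independent noise with a positive characteristic function. Gassiat et al. [2022] identify a signal law under unknown, identically distributed noise, given a dependence condition on the signal. We need none of these assumptions, but we do assume that the noise is independent across genes.

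In high dimensions, El Karoui [2010] showed that dot-product kernel matrices are insensitive to noise to first order. Landa et al. [2021] obtained a $d^{-1/2}$ rate for doubly stochastic Gaussian affinities. These results concern kernel matrices and do not give the minimax error of the MMD.

Several of our tools are known. The multi-affine kernels we use for dot products are ANOVA kernels [Shawe-Taylor and Cristianini, 2004]. Zhang and Kileel [2022] use them for mixtures of product laws, since off-diagonal moments depend only on the conditional means. Unknown shifts are incidental parameters, for which Bonhomme et al. [2024] develop higher-order bias corrections in likelihood models. Complex-valued bias correction appears in Stefanski [1989], and nodes with prescribed power sums appear in Danchenko [2008]. Our weights come from the zeros studied by Szegő [1924].

Our lower bounds use two Gaussian location-scale mixtures that coincide. See Nguyen and Nguyen [2026] for the identifiability of such mixtures. We need an example in which location and scale are bounded and independent, and Lemma A.2 gives an explicit one. Its locations are symmetric, so it is also a counterexample to Theorem 1(2) in the preprint of Ritov [2024].

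## 3 Methods

Let $d$ be the number of genes. Let $\mathcal X\subset\mathbb R^d$ be compact, convex and symmetric about $0$, with nonempty interior. Target domain $\ell$ contains $m_\ell$ inliers and $n_\ell$ anomalies, and $N=\sum_\ell n_\ell$. As in (1), the class of each cell is given.

**Assumption 3.1.** *The reconstruction deviation of cell $i$ in domain $\ell$ is*

$$\delta_i=\delta_i^*+b^\ell+\epsilon_i,\tag{2}$$

*where the shifts $b^\ell\in\mathbb R^d$ are arbitrary and the pairs $(\delta_i^*,\epsilon_i)$ are independent across cells. In addition:*

1. *The clean deviation $\delta_i^*$ has law $P$ for inliers and $Q$ for anomalies. Both laws are supported in $\mathcal X$, and $P$ has mean zero.*
2. *Given $\delta_i^*$, the coordinates of $\epsilon_i$ are independent, with mean zero and variance at most $\sigma^2$. Their laws may depend on $i$ and on $\delta_i^*$.*
3. *Every domain satisfies $m_\ell\ge n_\ell\ge\log_2(4N)$.*

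Equation (2) is the decomposition derived in Appendix A.3 of Xu et al. [2024]. Centring $P$ is a normalization, because its mean can be moved into the shifts. It does not change the MMD of a linear or translation-invariant kernel. For one domain, the last condition holds once $m\ge n\ge4$.

In the **Gaussian submodel**, $\epsilon_i\sim N(0,\operatorname{diag}(\sigma_{i1}^2,\dots,\sigma_{id}^2))$ is independent of $\delta_i^*$, with unknown deterministic $\sigma_{ig}\le\sigma$. This is how we read the noise $N(0,\boldsymbol\sigma_i^2)$ of Xu et al. [2024].

Let $k$ be a nonzero, continuous, positive semidefinite kernel on $\mathcal X$ with feature map $\phi$. Write $\mu_P=\int\phi\,dP$. Our target is

$$\theta_k=\theta_k(P,Q)=\|\mu_P-\mu_Q\|^2=-\mathcal L_p(P,Q).$$

### 3.1 Noise-invariant Features (Phase I)

For $S\subset[d]$, put $x^S=\prod_{g\in S}x_g$. We call $k$ **multi-affine** if $\phi(x)=\sum_{S\subset[d]}\phi_Sx^S$ for some vectors $\phi_S$. Examples are the linear kernel and $\prod_g(1+x_gy_g/d)$.

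For such a kernel we extend $\phi$ to $\mathbb C^d$ by the same formula. We set $k(u,v)=\langle\phi(u),\phi(v)\rangle$, using the Hermitian inner product. If $u$ has independent integrable coordinates, then

$$\mathbb E\,\phi(u)=\phi(\mathbb Eu).\tag{3}$$

One constant measures the size of the kernel. Let $\mathcal U$ be the class of random vectors in $\mathbb C^d$ that have independent coordinates of variance at most $81\sigma^2$, and whose mean lies in

$$\Big\{\sum_j\alpha_jx_j:\ x_j\in\mathcal X,\ \alpha_j\in\mathbb C,\ \sum_j|\alpha_j|\le9\Big\}.$$

Let $V$ be any positive number such that

$$\mathbb E|k(u,v)|^2\le V^2\quad\text{for all independent }u,v\in\mathcal U.\tag{4}$$

A finite $V$ exists because $\mathbb E|u^S|^2=\prod_{g\in S}\mathbb E|u_g|^2$. It does not involve the shifts.

### 3.2 Multi-sample Centring (Phase II)

Fix an integer $1\le t\le N/512$ and put $L=\lceil\log_4(N/t)\rceil$. Define complex weights $w_1,\dots,w_L$ by

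$$\prod_{j=1}^L(1+w_jz)=\sum_{r=0}^L\frac{z^r}{r!}.\tag{5}$$

Lemma A.1 shows that

$$\sum_jw_j=1,\qquad\sum_jw_j^r=0\quad(2\le r\le L),\qquad|w_j|\le4/L.\tag{6}$$

From domain $\ell$, form $\lfloor n_\ell/(2L)\rfloor$ disjoint **bundles** in a fixed order. A bundle consists of the deviations $a_1,\dots,a_L,x_1,\dots,x_L$ of $2L$ inliers and the deviations $\xi_1,\dots,\xi_L$ of $L$ anomalies. Its centre and contrast are

$$c=\sum_{j=1}^Lw_ja_j,\qquad Z=\frac1L\sum_{j=1}^L\big[\phi(x_j-c)-\phi(\xi_j-c)\big].\tag{7}$$

The first identity in (6) cancels the shift exactly. The others cancel the bias from estimating the centre through order $L$. Equal weights would in general leave a bias of order $1/L$, however many domains were pooled.

### 3.3 Aggregation (Phase III)

Let $B$ be the total number of bundles. Form $8t$ disjoint groups of $q=\lfloor B/(8t)\rfloor$ bundles, regardless of domain. For a group with contrasts $Z_1,\dots,Z_q$, compute

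$$U=\frac1{q(q-1)}\sum_{r\ne r'}\langle Z_r,Z_{r'}\rangle.$$

This number is real. Let $\widehat\theta_t$ be a median of the $8t$ values of $U$, as in Joly and Lugosi [2016]. It uses $O(N^2)$ kernel evaluations and no knowledge of $\sigma$ or $V$.

To cover all confidence levels with one estimator, we intersect intervals as in Devroye et al. [2016]. Put $T=\lfloor N/512\rfloor$ and $\rho_t=500V\sqrt{t/N}$. Let $I_t=[\widehat\theta_t-\rho_t,\widehat\theta_t+\rho_t]$ for $1\le t\le T$, and let $I_{T+1}=[0,4V]$. Take the smallest $t$ for which $I_t\cap\dots\cap I_{T+1}$ is nonempty, and let $\widehat\theta$ be the left endpoint of that intersection. The corrected loss is $\widehat{\mathcal L}_p=-\widehat\theta$.

### 3.4 Theoretical Analysis

The first theorem extends (1) (proof in Appendix A.1).

**Theorem 3.1.** *Let $k$ be multi-affine and let Assumption 3.1 hold.*

1. *For each integer $1\le t\le N/512$, with probability at least $1-e^{-t}$,*
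$$|\widehat\theta_t-\theta_k|\le140\sqrt{\frac{\theta_kVt}{N}}+4900\,\frac{Vt}{N}.$$
2. *For every $\varepsilon>0$,*
$$\mathbb P\big(|\widehat{\mathcal L}_p-\mathcal L_p(P,Q)|\ge\varepsilon\big)\le5\exp\Big(-\frac{N\varepsilon^2}{(1001V)^2}\Big).$$

For one domain, $N=n\ge Cn/(1+C)$, so part 2 has the form (1). Part 1 improves the rate from $N^{-1/2}$ to $N^{-1}$ when $\theta_k=O(1/N)$.

If the noise is independent only between known modules of genes, the same proof covers kernels that are affine in each module. One then defines $\mathcal U$ with independent modules. Taking a single module covers the linear kernel under arbitrarily correlated noise.

The class of kernels in Theorem 3.1 cannot be enlarged (proof in Appendix A.2).

**Theorem 3.2.** *Let $\sigma>0$, and suppose that $k$ is not multi-affine. There is $\varepsilon_0=\varepsilon_0(k,\mathcal X,\sigma)>0$ with the following property. For all sample sizes and every estimator $\widetilde\theta$, some instance of the Gaussian submodel satisfies*

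$$\mathbb P\big(|\widetilde\theta-\theta_k|\ge\varepsilon_0\big)\ge\tfrac12.$$

*Hence some estimator satisfies a bound $\alpha\exp(-\beta N\varepsilon^2)$, uniformly over the model and with $\alpha,\beta>0$ independent of $N$, if and only if the kernel is multi-affine.*

We next quantify the error for the remaining kernels. In the next two theorems $\mathcal X=[-1,1]^d$. Let $k^\square$ be the multi-affine kernel with feature map

$$\phi^\square(x)=\sum_{v\in\{\pm1\}^d}\phi(v)\prod_g\frac{1+v_gx_g}2.$$

Put $\omega(k)=\sup|\theta_k(P,Q)-\theta_{k^\square}(P,Q)|$, where the supremum runs over the laws allowed by Assumption 3.1. The following theorem is proved in Appendix A.3.

**Theorem 3.3.** *Let $\sigma\ge1$, and let $k$ be any continuous positive semidefinite kernel on $[-1,1]^d$.*

1. *The estimator $\widehat\theta$ built from $k^\square$, with its constant $V$, satisfies*
$$\mathbb P\big(|\widehat\theta-\theta_k|\ge\omega(k)+\varepsilon\big)\le5\exp\big(-N\varepsilon^2/(1001V)^2\big).$$
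2. *For all sample sizes, every estimator $\widetilde\theta$ and every $\varepsilon<\omega(k)/2$, some instance of Assumption 3.1 satisfies $\mathbb P(|\widetilde\theta-\theta_k|\ge\varepsilon)\ge1/2$.*

For dot-product kernels, the irreducible error decreases with the number of genes. Let

$$k_f(x,y)=f\big(\langle x,y\rangle/d\big),\qquad f(z)=\sum_{p\ge0}f_pz^p,\qquad0\le f_p\le M^p/p!,$$

where $M$ is a constant and $f_p>0$ for some $p\ge2$. This includes $f(z)=(1+z)^p$ for $p\ge2$, and $f(z)=e^z$. The exponential kernel is characteristic on the cube, since its mean embedding determines all moments.

Let $\varepsilon^*(t)$ be the infimum of those $\varepsilon$ for which some estimator satisfies $\mathbb P(|\widetilde\theta-\theta_{k_f}|>\varepsilon)\le e^{-t}$ on every instance. The following theorem is proved in Appendix A.4.

**Theorem 3.4.** *There are constants $c_f,C_f>0$ depending only on $f$ such that, for all $d\ge1$, all $1\le\sigma\le d^{1/4}$ and all integers $2\le t\le N/512$,*

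$$c_f\Big(\sqrt{\frac tN}+\frac1d\Big)\le\varepsilon^*(t)\le C_f\Big(\sqrt{\frac tN}+\frac1d\Big).$$

*This holds both under Assumption 3.1 and in its Gaussian submodel. The upper bound is attained by $\widehat\theta_t$ built from*

$$k_f^\circ(x,y)=\sum_{S\subset[d]}f_{|S|}\,|S|!\,d^{-|S|}x^Sy^S.$$

*Along a sequence of such problems, a bound $\alpha\exp(-\beta N\varepsilon^2)$ with fixed $\alpha,\beta>0$ is attainable if and only if $N/d^2$ stays bounded.*

## 4 Examples

**Linear kernel.** Let $\mathcal X$ be the Euclidean ball of radius $\sqrt K$. For independent $u,v\in\mathcal U$,

$$\mathbb E|\langle u,v\rangle|^2\le81^2(K^2+2K\sigma^2+d\sigma^4).$$

We may therefore take $V=81(K+\sigma^2\sqrt d)$. This replaces $K_+$ by a finite quantity that is independent of DS.

**A kernel that detects every detectable difference.** On the cube, take $k(x,y)=\prod_g(1+x_gy_g/d)$, which is $k^\circ_{\exp}$. It costs $O(d)$ to evaluate. Appendix A.4 shows that $V$ can be taken to be an absolute constant when $\sigma\le d^{1/4}$.

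If $\theta_k>0$, Theorem 3.1 distinguishes the two classes with enough cells. If $\theta_k=0$, then $P$ and $Q$ give the same mean to every $x^S$. They then have the same law after the rounding noise of Appendix A.3, which is allowed when $\sigma\ge1$. Under that noise, no method can distinguish $(P,Q)$ from $(P,P)$.

**Exponential kernel.** The correction matters even without DS. Let all clean deviations be zero, let the inliers be noiseless, and give the anomalies noise $N(0,\sqrt d\,I)$ with $d\ge2$. The uncorrected statistic has mean $(1-1/d)^{-d/2}-1$, which tends to $\sqrt e-1$. The target is $0$, and our estimator has error $O(t/N)$.

**Gaussian kernel.** For $k(x,y)=\exp(-\|x-y\|^2/(2d))$ on the cube and $\sigma\ge1$, additional genes do not help. Let $P$ be the point mass at $0$. Let $Q_j$ have independent coordinates distributed as $A_j/(2\pi)$, with $A_j$ from Lemma A.2, and let $v_j$ be their variance. By the law of large numbers, $\theta_k(P,Q_j)\to(1-e^{-v_j/2})^2$ as $d\to\infty$. Since $v_0\ne v_1$, Lemma A.3 bounds the minimax error away from zero, uniformly in $N$ and in large $d$.

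## 5 Conclusion

The guarantee that Xu et al. [2024] state for the linear kernel can be achieved for exactly the multi-affine kernels. It survives pooling over many small domains and unknown finite-variance noise. For dot-product kernels, the additional error has exact order $1/d$.

As in the original theorem, we take the class labels and the decomposition (2) as given. Our bounds concern the corrected loss, and their numerical constants are large and unoptimized. We do not claim that logarithmic domain sizes are necessary.

## Appendix A: Theorem Proofs

### A.1 Proof of Theorem 3.1

Since $\sum_jw_j=1$, the contrasts do not depend on the shifts, so we set all shifts to zero. Write

$$\theta=\theta_k,\qquad\Delta=\mu_P-\mu_Q,\qquad\eta=Vt/N.$$

We work in the finite-dimensional complex span of the vectors $\phi_S$.

Call $u$ *admissible* if it is a linear combination of the deviations of distinct cells, with complex coefficients of total modulus at most $9$. Let $u^*$ be the same combination of the clean deviations. Conditionally on the clean deviations, $u$ belongs to $\mathcal U$ and has mean $u^*$. If $u'$ is an independent copy of $u$, then (3) and (4) give

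$$\mathbb E\phi(u)=\mathbb E\phi(u^*),\qquad\mathbb E|k(u,u')|^2\le V^2,\qquad\|\mathbb E\phi(u)\|^2=\mathbb Ek(u,u')\le V.\tag{8}$$

In particular, $\theta\le4V$.

We use the Schwarz lemma in the following form. Let $F$ be a polynomial with values in a complex normed space. If $F$ vanishes to order $r$ at $0$ and $\|F(z)\|\le H$ for $|z|\le R$, then $\|F(z)\|\le H(|z|/R)^r$ on that disc. This follows from the scalar case by applying linear functionals.

**Step 1: bias of a bundle.** Put $c^*=\sum_jw_ja_j^*$. For $v\in\mathbb R^d$, let $\kappa_r$ be the cumulants of $v^\top a_1^*$, so that $\kappa_1=0$. The $a_j^*$ are bounded and i.i.d. By (6), for small complex $\lambda$,

$$\mathbb Ee^{\lambda v^\top c^*}=\exp\Big(\sum_{r\ge2}\frac{\kappa_r\lambda^r}{r!}\sum_jw_j^r\Big)=1+O(\lambda^{L+1}).$$

Hence $\mathbb E(v^\top c^*)^r=0$ for all $v$ and $1\le r\le L$. Comparing coefficients in $v$ shows that every monomial in $c^*$ of degree $1,\dots,L$ has mean zero.

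Consider the polynomial

$$F(\lambda)=\mathbb E\big[\phi(x_1^*-\lambda c^*)-\phi(\xi_1^*-\lambda c^*)\big].$$

We have $F(0)=\Delta$. Since $c^*$ is independent of $x_1^*$ and $\xi_1^*$, the coefficients of $\lambda,\dots,\lambda^L$ vanish.

For $|\lambda|\le2$, the vectors $x_1-\lambda c$ and $\xi_1-\lambda c$ are admissible, because $\sum_j|w_j|\le4$. So (8) gives $\|F(\lambda)-\Delta\|\le4\sqrt V$ on this disc. It also shows that every bundle has the same mean $\Delta_L:=\mathbb EZ=F(1)$, whatever its noise laws. By the Schwarz lemma and the choice of $L$,

$$\|\Delta_L-\Delta\|\le4\sqrt V\,2^{-L-1}\le2\sqrt\eta.\tag{9}$$

**Step 2: covariance of a bundle.** For a square-integrable random vector $Y$, let $S_Y$ be the operator $h\mapsto\mathbb E[\langle h,Y\rangle Y]$. With $Y'$ an independent copy, put

$$\|Y\|_\star=\|S_Y\|_{HS}^{1/2}=\big(\mathbb E|\langle Y,Y'\rangle|^2\big)^{1/4}.$$

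This is a norm, because it is the Schatten $4$-norm of the operator $h\mapsto\langle h,Y\rangle\in L^2$. By (8), $\|\phi(u)\|_\star\le\sqrt V$ for admissible $u$.

For each of the $3L$ cells $i$ in the bundle, we construct a vector $Z^{(i)}$ that does not depend on that cell.

If the cell is some $x_j$ or $\xi_j$, delete its term from (7). Then $\|Z-Z^{(i)}\|_\star\le\sqrt V/L$.

If the cell is $a_j$, let $Z(\zeta)$ be (7) with $w_j$ replaced by $\zeta$, and take $Z^{(i)}=Z(0)$. For $|\zeta|\le4$, every argument of $\phi$ is admissible, so $\|Z(\zeta)-Z(0)\|_\star\le4\sqrt V$. The Schwarz lemma gives

$$\|Z-Z^{(i)}\|_\star\le|w_j|\sqrt V\le4\sqrt V/L.$$

The Efron–Stein inequality states that $\operatorname{Var}G\le\sum_i\mathbb E|G-G_i|^2$, whenever $G$ is a function of independent variables and $G_i$ does not depend on the $i$-th one [Boucheron et al., 2013, Section 3.1]. Applying it to $\langle h,Z\rangle$ for every $h$ yields

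$$0\preceq\operatorname{Cov}Z\preceq\sum_iS_{Z-Z^{(i)}}.$$

The Hilbert–Schmidt norm is monotone on positive operators. Therefore

$$\|\operatorname{Cov}Z\|_{HS}\le\sum_i\|Z-Z^{(i)}\|_\star^2\le\frac{2V}L+\frac{16V}L=\frac{18V}L=:\gamma.\tag{10}$$

**Step 3: groups and their median.** We have $2L\le\log_2(4N)\le n_\ell$, so $B\ge N/(4L)$. Also, $x\ge64\lceil\log_4x\rceil$ for $x\ge512$. Taking $x=N/t$ gives $B/(8t)\ge2$. Consequently,

$$q\ge2,\qquad q\ge\frac N{64Lt},\qquad\frac\gamma q\le1152\,\eta.$$

Within a group, put $Y_r=Z_r-\Delta_L$. These vectors are independent and centred, and

$$U-\|\Delta_L\|^2=\frac2q\sum_r\operatorname{Re}\langle Y_r,\Delta_L\rangle+\frac2{q(q-1)}\sum_{r<r'}\operatorname{Re}\langle Y_r,Y_{r'}\rangle.$$

The terms within each sum are orthogonal in $L^2$. By (10),

$$\mathbb E|\langle Y_r,\Delta_L\rangle|^2\le\gamma\|\Delta_L\|^2,\qquad\mathbb E|\langle Y_r,Y_{r'}\rangle|^2=\operatorname{tr}(S_{Y_r}S_{Y_{r'}})\le\gamma^2.$$

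Together with (9), this gives

$$\big\|U-\|\Delta_L\|^2\big\|_{L^2}\le2\|\Delta_L\|\sqrt{\gamma/q}+2\gamma/q\le68\sqrt{\theta\eta}+2440\,\eta.$$

Equation (9) also gives $\big|\|\Delta_L\|^2-\theta\big|\le4\sqrt{\theta\eta}+4\eta$. By Chebyshev's inequality, each group satisfies

$$|U-\theta|\le140\sqrt{\theta\eta}+4884\,\eta$$

with probability at least $3/4$. The groups are independent. By Hoeffding's inequality, the probability that at least half of them fail is at most $\exp(-2\cdot8t/16)=e^{-t}$. This proves part 1.

**Step 4: all confidence levels.** Since $\theta\le4V$ and $280+4900/\sqrt{512}<500$, part 1 gives $\mathbb P(\theta\notin I_t)\le e^{-t}$ for $t\le T$.

Both $\theta$ and $\widehat\theta$ lie in $[0,4V]$, so we may assume $\varepsilon\le4V$. Put $x=N\varepsilon^2/(1001V)^2$ and $t=\lfloor x\rfloor$. Then $t\le T$. If $t=0$, the claimed bound exceeds $1$.

Otherwise, $\theta\in I_t\cap\dots\cap I_{T+1}$ except with probability at most $\sum_{s\ge t}e^{-s}\le5e^{-x}$. On that event $\widehat\theta\in I_t$ as well, so $|\widehat\theta-\theta|\le2\rho_t<\varepsilon$. ∎

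### A.2 Proof of Theorem 3.2

Let $\mathrm{pt}_y$ denote the point mass at $y$, and let $e_g$ be the $g$-th unit vector. For a gene $g$ and $s>0$ with $\pi s^2\le\sigma^2$, let $\nu_j$ be the law of $sA_je_g$, where $A_0,A_1$ are given by Lemma A.2. By Lemma A.3, the lower bound follows from a single violation of

$$\theta_k(P,R*\nu_0)=\theta_k(P,R*\nu_1).\tag{11}$$

Here $P$ is centred, and $P$, $R*\nu_0$ and $R*\nu_1$ are supported in $\mathcal X$. We assume that (11) always holds and show that $k$ is multi-affine.

Fix $g$ and $\lambda\in(0,1)$. Take $s$ small enough that, for $j=0,1$,

$$\lambda^2\mathcal X+\operatorname{supp}\nu_j\subset\lambda\mathcal X,\qquad\lambda\mathcal X+\operatorname{supp}\nu_j\subset\mathcal X.$$

For $x\in\lambda\mathcal X$, define

$$F_s(x)=\mathbb E\phi(x+sA_1e_g)-\mathbb E\phi(x+sA_0e_g).$$

**Step 1: $\int F_s\,dR$ depends only on the mean of $R$.** Let $R$ be a centred law on $\lambda\mathcal X$, and take $P=R*\nu_0$ in (11). The left side is zero, so $\int F_s\,dR=0$.

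Now let $R$ be a law on $\lambda\mathcal X$ with mean $y$. Applying the previous identity to $(R+\mathrm{pt}_{-y})/2$ and to $(\mathrm{pt}_y+\mathrm{pt}_{-y})/2$ gives

$$\int F_s\,dR=-F_s(-y)=F_s(y).\tag{12}$$

**Step 2: $F_s$ vanishes.** For $y\in\lambda^2\mathcal X$, put $Q_{ij}=\mathrm{pt}_y*\nu_i*\nu_j$. Then $Q_{01}=Q_{10}$, and (12) gives

$$\mu_{Q_{01}}-\mu_{Q_{00}}=F_s(y)=\mu_{Q_{11}}-\mu_{Q_{10}}.$$

By (11) with $P=\mathrm{pt}_0$, all these embeddings have the same distance from $\phi(0)$. With $h=\mu_{Q_{01}}-\phi(0)$, this says

$$\|h-F_s(y)\|=\|h\|=\|h+F_s(y)\|.$$

The parallelogram law forces $F_s(y)=0$.

**Step 3: the feature map is multi-affine.** For an arbitrary vector $h$, put $\psi=\langle\phi,h\rangle$. Let $\chi$ be smooth and compactly supported in the interior of $\lambda^2\mathcal X$. Step 2 and a change of variables give

$$0=s^{-2}\int\psi(y)\big[\mathbb E\chi(y-sA_1e_g)-\mathbb E\chi(y-sA_0e_g)\big]\,dy.$$

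The $A_j$ are bounded and centred, and their variances differ by $12/25$. So the right side tends to $\frac6{25}\int\psi\,\partial_g^2\chi$ as $s\to0$. Since $g$ and $\lambda$ were arbitrary, $\partial_g^2\psi=0$ in the sense of distributions on the interior of $\mathcal X$, for every $g$.

Every derivative of order $d+1$ repeats some variable, and therefore annihilates $\psi$. Hence $\psi$ is a polynomial, of degree at most one in each variable. By continuity this holds on all of $\mathcal X$.

Finally, interpolate $\phi$ multi-affinely at the vertices of a small box in $\mathcal X$. The interpolant has the same inner product with every $h$ as $\phi$ does, so it equals $\phi$.

This proves the lower bound. The stated equivalence follows from it and Theorem 3.1. ∎

### A.3 Proof of Theorem 3.3

Part 1 follows from Theorem 3.1 and the triangle inequality.

For part 2, round $x\in[-1,1]^d$ to a random vertex $r(x)\in\{\pm1\}^d$ with independent coordinates and mean $x$. The *rounding noise* $r(x)-x$ satisfies Assumption 3.1 when $\sigma\ge1$. Let $P^\square$ and $Q^\square$ be the laws after rounding. Then $P^\square$ is centred. Since $\phi^\square(x)=\mathbb E\phi(r(x))$,

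$$\theta_{k^\square}(P,Q)=\theta_k(P^\square,Q^\square).$$

Choose $P,Q$ with $|\theta_k(P,Q)-\theta_k(P^\square,Q^\square)|\ge2\varepsilon$, and set the shifts to zero. Clean laws $(P,Q)$ with rounding noise produce the same data distribution as clean laws $(P^\square,Q^\square)$ without noise. Every estimate is at distance at least $\varepsilon$ from one of the two targets. One of these two events has probability at least $1/2$. ∎

### A.4 Proof of Theorem 3.4

**Approximation.** Expanding the powers of $\langle x,y\rangle$ gives

$$(k_f-k_f^\circ)(x,y)=\sum_{p\ge2}f_pd^{-p}\sum_{\substack{g_1,\dots,g_p\\ \text{not all distinct}}}\ \prod_{i=1}^px_{g_i}y_{g_i}.$$

This kernel is positive semidefinite. At most $\binom p2d^{p-1}$ tuples have a repeated index, so its diagonal is at most $f''(1)/(2d)$ on the cube. The squared MMD is additive in the kernel, and is at most four times the largest diagonal value. Hence

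$$0\le\theta_{k_f}-\theta_{k_f^\circ}\le2f''(1)/d.\tag{13}$$

**The constant $V$.** For independent $u,v\in\mathcal U$, the variables $z_g=u_g\overline{v_g}/d$ are independent. They satisfy

$$|\mathbb Ez_g|\le\frac{81}d,\qquad\operatorname{Var}z_g\le\frac{81^2(\sigma^4+2\sigma^2)}{d^2}\le\frac{3\cdot81^2}d.$$

Expand $k_f^\circ(u,v)=\sum_{J\subset[d]}c_J\prod_{g\in J}(z_g-\mathbb Ez_g)$. Since $f_p\,p!\le M^p$,

$$|c_J|\le\sum_{S\supset J}M^{|S|}(81/d)^{|S|-|J|}\le M^{|J|}e^{81M}.$$

The products are orthogonal in $L^2$, so

$$\mathbb E|k_f^\circ(u,v)|^2\le e^{162M}\Big(1+\frac{3\cdot81^2M^2}d\Big)^d\le\exp\big(162M+3\cdot81^2M^2\big).$$

Thus $V$ can be chosen to depend only on $f$. Theorem 3.1 and (13) give the upper bound.

**Lower bound of order $\sqrt{t/N}$.** Use no noise and no shifts. Take $P=\mathrm{pt}_0$ and $Q=(1-p)\mathrm{pt}_0+p\,\mathrm{pt}_{\mathbf 1}$, where $\mathbf 1$ is the all-ones vector. Then $\theta_{k_f}=p^2(f(1)-f(0))$.

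Compare $p=1/2$ with $p=1/2+h$, where $h=\frac14\sqrt{t/N}$. The targets differ by at least $h(f(1)-f(0))$. The data laws satisfy $KL(\mathbb P_1\|\mathbb P_0)\le4Nh^2=t/4$.

The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-KL(\mathbb P_1\|\mathbb P_0)}$ for every event $E$ [Tsybakov, 2009, Lemma 2.6]. So on one of the two instances, any estimator errs by at least half the gap with probability at least $\frac14e^{-t/4}$. This exceeds $e^{-t}$ for $t\ge2$.

**Lower bound of order $1/d$.** Take $P=\mathrm{pt}_0$. Let $Q_j$ have independent coordinates distributed as $\frac12+A_j/(4\pi)$. These lie in $[0,1]$, and their variances satisfy $v_1>v_0$.

For independent $Y,Y'\sim Q_j$, the quantity $\langle Y,Y'\rangle/d$ is an average of $d$ i.i.d. variables in $[0,1]$. Each has mean $1/4$ and variance $(1/4+v_j)^2-1/16$. The third absolute central moment of the average is $O(d^{-3/2})$. Since $\theta_{k_f}(P,Q_j)=\mathbb Ef(\langle Y,Y'\rangle/d)-f(0)$, Taylor's formula gives

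$$\theta_{k_f}(P,Q_1)-\theta_{k_f}(P,Q_0)=\frac{f''(1/4)}{2d}\Big[\big(\tfrac14+v_1\big)^2-\big(\tfrac14+v_0\big)^2\Big]+O_f(d^{-3/2}).$$

Here $f''(1/4)>0$. For $d\ge d_0(f)$, Lemma A.3 therefore forces an error of at least $c/d$ with probability at least $1/2$, where $c=c(f)>0$.

For each of the finitely many $d<d_0(f)$, the kernel is not multi-affine, because $k_f(se_1,e_1)=f(s/d)$ is not affine in $s$. Theorem 3.2 with $\sigma=1$ gives the same conclusion after decreasing $c$.

Both lower bounds use only the Gaussian submodel, and the larger of them is at least half their sum.

**The threshold.** If a bound $\alpha\exp(-\beta N\varepsilon^2)$ holds, the last lower bound gives $1/2\le\alpha\exp(-\beta c^2N/d^2)$. So $N/d^2$ is bounded.

Conversely, suppose $N/d^2$ is bounded. For $\varepsilon\ge4f''(1)/d$, combine (13) with part 2 of Theorem 3.1 at $\varepsilon/2$. For smaller $\varepsilon$, the product $N\varepsilon^2$ is bounded, so increasing $\alpha$ makes the inequality trivial. ∎

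### A.5 Lemmas

**Lemma A.1.** *The weights defined by (5) satisfy (6).*

*Proof.* Let $E_L(z)=\sum_{r\le L}z^r/r!$. Near zero,

$$\sum_{r\ge1}\frac{(-1)^{r-1}z^r}r\sum_jw_j^r=\log E_L(z)=z+O(z^{L+1}).$$

This gives the power sums.

The derivative of $e^{-z}E_L(z)$ is $-e^{-z}z^L/L!$. For $|z|\le(L+1)/4$, integration and the bound $(L+1)!\ge((L+1)/e)^{L+1}$ give

$$|1-e^{-z}E_L(z)|\le\frac{e^{|z|}|z|^{L+1}}{(L+1)!}\le\Big(\frac{e^{5/4}}4\Big)^{L+1}<1.$$

So $E_L$ has no zeros in this disc. Its zeros are the numbers $-1/w_j$, and therefore $|w_j|<4/(L+1)$. ∎

**Lemma A.2.** *There are symmetric random variables $A_0,A_1$ in $[-2\pi,2\pi]$ and random variables $W_0,W_1$ in $[0,\pi]$ such that $\operatorname{Var}A_1-\operatorname{Var}A_0=12/25$ and*

$$A_0+\sqrt{W_1}\,G\ \overset{d}{=}\ A_1+\sqrt{W_0}\,G.$$

*Here $G$ is standard normal, and all the variables are independent.*

*Proof.* Let $T_{\tau,0}$ and $T_{\tau,1}$ have densities on $[0,2\pi]$ proportional to $e^{-\tau x}$ and $e^{-\tau x}(1-\cos x)$, respectively. For real $w$, direct integration gives

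$$\int_0^{2\pi}e^{wx}(1-\cos x)\,dx=\frac1{1+w^2}\int_0^{2\pi}e^{wx}\,dx.$$

Hence

$$\frac{\mathbb Ee^{zT_{\tau,1}}}{\mathbb Ee^{zT_{\tau,0}}}=\frac{1+\tau^2}{1+(z-\tau)^2}.$$

Let $A_j$ be the difference of two independent copies of $T_{2,j}$. Then

$$\frac{\mathbb Ee^{zA_1}}{\mathbb Ee^{zA_0}}=\frac{25}{(1+(z-2)^2)(1+(z+2)^2)}=\frac{25}{z^4-6z^2+25}.\tag{14}$$

Let $W_j=T_{3/4,j}/2$, so that $\mathbb Ee^{z\sqrt{W_j}G}=\mathbb Ee^{z^2T_{3/4,j}/4}$. Then

$$\frac{\mathbb Ee^{z\sqrt{W_1}G}}{\mathbb Ee^{z\sqrt{W_0}G}}=\frac{25/16}{1+(z^2-3)^2/16}=\frac{25}{z^4-6z^2+25}.$$

The two ratios agree. The two sums therefore have the same everywhere finite moment generating function, and so the same law. The logarithm of (14) is $6z^2/25+O(z^4)$, which gives the difference of variances. ∎

**Lemma A.3.** *Let $Y$ be a random vector, let $I\subset[d]$, and let $s>0$ satisfy $\pi s^2\le\sigma^2$. For $j=0,1$, let $Q_j$ be the law of $Y+s\sum_{g\in I}A_{j,g}e_g$, where the $A_{j,g}$ are independent copies of $A_j$, independent of $Y$. Suppose that $P$ is centred and that $P,Q_0,Q_1$ are supported in $\mathcal X$. Then for all sample sizes and every estimator $\widetilde\theta$, some instance of the Gaussian submodel satisfies*

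$$\mathbb P\Big(|\widetilde\theta-\theta_k|\ge\tfrac12\big|\theta_k(P,Q_1)-\theta_k(P,Q_0)\big|\Big)\ge\tfrac12.$$

*Proof.* In experiment $j$, use clean laws $(P,Q_j)$ and no shifts. For each anomaly and each $g\in I$, draw the Gaussian noise variance independently from the law of $s^2W_{1-j}$. Set all other variances to zero. Every variance is at most $\sigma^2$.

By Lemma A.2, the two experiments produce the same data law. Every estimate is at least half the gap away from one of the two targets. So for some $j$, this error occurs with probability at least $1/2$ in experiment $j$. That probability is an average over the variances, so it is at least $1/2$ for some deterministic choice of them. ∎
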